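\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\key}{\operatorname{key}}
\newcommand{\ND}{\mathrm{ND}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}

\title{\bf\Large Reordering sparse matrices and their polynomials\\ to have few nonzero diagonals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms for matrix functions can profit from a matrix having few nonzero diagonals, wherever these lie. This property depends on the numbering of the unknowns, and we ask how few diagonals a symmetric permutation can achieve. Fix $\rho\ge1$ and suppose that every ball of radius $r\ge1$ in the undirected graph of $A$ has at most $Mr^\rho$ nodes, where $M\ge16$. We prove that there exists a permutation leaving $\mathcal{O}(M(\log M/\log\log M)^\rho)$ nonzero diagonals, whatever the size of $A$, and that this order is optimal in the worst case. It cannot be reached by confining the nonzeros to a band of that size, even a multilevel band with any fixed number of levels. For fixed $M$ and a given degree $k\ge16$, we obtain a permutation after which every polynomial of degree at most $k$ in $A$ has $\mathcal{O}((k\log k/\log\log k)^\rho)$ nonzero diagonals. If $\rho>1$ and $M$ is a sufficiently large constant, this order is also optimal in the worst case.
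\end{abstract}

\section{Introduction}
Functions of large sparse matrices are needed in time integration, in electronic structure theory and in the analysis of networks; see \cite{Higham}. The matrix $f(A)$ is usually full, so it is commonly replaced by a polynomial $p(A)$ of moderate degree $k$. The nonzeros of $p(A)$ then connect only nodes at distance at most $k$ in the graph of $A$ \cite{BR}.

Hamadi, Mahdavi-Amiri and Schweitzer \cite{HMS} describe this fill-in through the set $\ND(A)$ of nonzero diagonals, which need not be adjacent. When the set is small, they obtain efficient methods for entries and traces of $f(A)$. They take $\ND(A)$ as given. However, $f(PAP^T)=Pf(A)P^T$ for every permutation matrix $P$, and a permutation can change the number of nonzero diagonals completely. This raises the question studied here: \emph{how many nonzero diagonals do $A$ and $p(A)$ have in the best ordering?}

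A matrix with few nonzero diagonals has a graph of polynomial growth (Lemma~\ref{lem:nec}). It is therefore natural to assume that balls of radius $r\ge1$ have at most $Mr^\rho$ nodes, with $\rho\ge1$ fixed. A single row may then have $M$ nonzeros. We show that, for large $M$, the number of diagonals needed in the worst case has the exact order
\begin{equation}\label{eq:main}
M\Big(\frac{\log M}{\log\log M}\Big)^{\rho}
\end{equation}
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). The size of the matrix does not enter. For fixed $M$ and polynomials of a given degree $k$, we obtain the bound $\mathcal{O}((k\log k/\log\log k)^\rho)$. This is again the exact worst-case order if $\rho>1$ and $M$ is large enough (Theorems~\ref{thm:poly} and~\ref{thm:polylower}).

Classical reordering aims at a small bandwidth, which behaves differently. Even for $\rho=1$, the bandwidth is not bounded in terms of $M$ \cite{CS}, and Feige's bound \cite{Feige} contains a power of the logarithm of the matrix size. Heuristics that reduce the number of diagonals instead have recently been developed for encrypted computation \cite{MEKS}.

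The closest theoretical results concern injective labelings, which correspond to reordering after inserting any number of zero rows and columns. The least number of edge differences of such a labeling is known as the difference index \cite{HHKRW}. Krauthgamer and Lee \cite{KL} embed graphs of polynomial growth into grids, and Bernshteyn and Yu \cite{BY} strengthen this in several ways. Applied directly, the theorem of \cite{KL} gives an injective labeling with $M^{\mathcal{O}(\log\log M)}$ differences. For sums along edges, with labels in arbitrary abelian groups, Alon, Benjamini, Zakharov and Zhukovskii \cite{ABZZ} show that $n$-node graphs of fixed maximum degree $\Delta\ge3$ need $n^{1-2/\Delta}$ values in the worst case, up to logarithmic factors. They also show that random regular graphs of degree at least $\log^2n$ need linearly many. Our lower bound for $A$ itself is an elementary version of this last phenomenon. The main contributions are the upper bound \eqref{eq:main} and the lower bound for polynomials.

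The upper bound cannot come from a grid embedding alone. Embeddings into a grid of fixed dimension lead to multilevel bands, and these may need $M(\log M)^\rho$ diagonals, up to a constant factor (Proposition~\ref{prop:band}). We therefore treat the nodes in two ways. Where balls are nearly as large as allowed, nodes are placed geometrically. Elsewhere, most nodes are sorted by random keys, chosen so that the keys of neighbors agree in at least one digit.

\subsection{Outline}
Section~\ref{sec:basic} collects definitions and probabilistic tools. Section~\ref{sec:band} constructs multilevel banded orderings, which are used twice in the proof of the upper bound in Section~\ref{sec:upper}. Lower bounds follow in Section~\ref{sec:lower}. Section~\ref{sec:poly} treats polynomials and functions of $A$, and Section~\ref{sec:end} lists open questions.

\subsection{Notation}
For $A\in\mathbb{C}^{n\times n}$, let $\ND(A)=\{j-i:[A]_{ij}\neq0\}$. An \emph{ordering} of an $n$-element set $V$ is a bijection $\pi:V\to\{0,\dots,n-1\}$. The reordered matrix $A_\pi$ has $[A]_{uv}$ in position $(\pi(u)+1,\pi(v)+1)$. The \emph{fibers} of a map are the preimages of single points. We write $\Pi_k$ for the polynomials of degree at most $k$.

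Logarithms are natural unless a base is shown, and
\[
h(x):=\frac{\log x}{\log\log x},\qquad x\ge16 .
\]
In proofs, $x\lesssim y$ and $x=\mathcal{O}(y)$ mean $|x|\le Ky$ with $K$ depending only on $\rho$, and $x\asymp y$ means $x\lesssim y\lesssim x$.

\section{Basic material -- growth, diagonals and random shifts}\label{sec:basic}
All graphs are finite and undirected, and need not be connected. The graph $G(A)$ has nodes $1,\dots,n$, and distinct nodes $u,v$ are adjacent if $[A]_{uv}\ne0$ or $[A]_{vu}\ne0$. We write $\dist$ for the graph distance and $\cB(v,r)=\{u:\dist(u,v)\le r\}$.

\begin{definition}
A graph has \emph{growth $(M,\rho)$} if $|\cB(v,r)|\le Mr^\rho$ for all nodes $v$ and all $r\ge1$. For an ordering $\pi$ of its nodes, we put
\[
\cN_k(\pi):=\{\pi(u)-\pi(v):\dist(u,v)\le k\}.
\]
\end{definition}

For the graph $G(A)$ we have
\begin{equation}\label{eq:ND}
\ND(p(A_\pi))\subseteq\cN_k(\pi)\qquad\text{for all }p\in\Pi_k .
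\end{equation}
Equality holds if $A$ is an adjacency matrix and $p(x)=(1+x)^k$.

\begin{example}
Suppose that the unknowns are points of $\mathbb{R}^m$ at mutual distance at least $\delta$, and that $A$ couples only points at distance at most $\kappa\delta$. Comparing volumes shows that $G(A)$ has growth $((2\kappa+1)^m,m)$. This covers local discretizations on quasi-uniform unstructured meshes, on domains of any shape.
\end{example}

\begin{lemma}\label{lem:nec}
If $|\ND(A)|\le m$ with $m\ge1$, then $G(A)$ has growth $(3^m,m)$.
\end{lemma}
\begin{proof}
Every $u\in\cB(v,r)$ has the form $v+\sum_{a\in\ND(A)}z_aa$ with integers $|z_a|\le r$. There are at most $(2r+1)^m\le(3r)^m$ such numbers.
\end{proof}

Our random objects are functions of finitely many independent random variables, and each depends on a specified subset of them. Two objects \emph{overlap} if these subsets intersect. We use the Lov\'asz local lemma \cite[Corollary~5.1.2]{AS} and an inequality of Janson \cite[Theorem~2.1]{Janson}, in the following forms.

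\begin{lemma}\label{lem:prob}
Consider $N$ events, each overlapping with at most $\chi\ge1$ of them, itself included.
\begin{enumerate}
\item[(a)] If each event has probability at most $1/(e\chi)$, then with positive probability none occurs.
\item[(b)] The number of events that occur deviates from its mean by $x>0$ or more with probability at most $2\exp(-2x^2/(\chi N))$.
\end{enumerate}
\end{lemma}

A \emph{Gumbel variable} $\zeta$ has the distribution function $\Phi(x)=\exp(-e^{-x})$. Its density is at most $1$, and $\mathbb{P}(|\zeta|>a)\le2e^{-a}$ for $a>0$. Let $\zeta_u$ be independent Gumbel variables and let $c_u\in\mathbb{R}$. Then $e^{-\zeta_u-c_u}$ is exponentially distributed with rate $e^{c_u}$, so that
\begin{equation}\label{eq:gumbel}
\max_u(\zeta_u+c_u)-\log\sum_ue^{c_u}\ \text{ is Gumbel},\qquad
\mathbb{P}(w\text{ attains the maximum})=\frac{e^{c_w}}{\sum_ue^{c_u}} .
\end{equation}
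The next construction adapts the randomly shifted distances of Miller, Peng and Xu \cite{MPX}.

\begin{lemma}\label{lem:field}
Let $Z$ be a set of nodes of a graph $X$, let $r\ge1$ be an integer, let $a\ge1$, and suppose that $|Z\cap\cB(x,3r)|\le\gamma$ for all $x$. Attach independent Gumbel variables to the nodes of $Z$. There is a random function $Y:X\to[-2a,a]$ with the following properties.
\begin{enumerate}
\item[(a)] We always have $|Y(x)-Y(x')|\le(a/r)\dist(x,x')$.
\item[(b)] $Y(x)$ depends only on the variables in $\cB(x,3r)$.
\item[(c)] If $\dist(x,Z)\le r$, then outside an event of probability at most $2\gamma e^{-a}$, the difference $Y(x)-\mu(x)$ coincides with a Gumbel variable, where
\[
\mu(x):=\log\sum_{u\in Z\cap\cB(x,3r)}e^{-a\dist(u,x)/r}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\hat\zeta_u$ be the point of $[-a,a]$ nearest to $\zeta_u$. Define $Y(x)$ as the maximum of $-2a$ and the numbers $\hat\zeta_u-a\dist(u,x)/r$, $u\in Z$. Then (a) is clear. Nodes outside $\cB(x,3r)$ contribute less than $-2a$, which gives (b). If $\dist(x,Z)\le r$, some node contributes at least $-2a$. Hence (c) follows from \eqref{eq:gumbel}, on the event that $\hat\zeta_u=\zeta_u$ throughout $Z\cap\cB(x,3r)$.
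\end{proof}

\section{Multilevel banded orderings}\label{sec:band}
An \emph{$m$-level band} is a set of the form
\[
\{z_1a_1+\dots+z_ma_m:\ z_l\in\mathbb{Z},\ |z_l|\le b_l\}
\]
with integers $a_l$ and $b_l\ge0$. Stencils on rectangular grids have such diagonal patterns. In this section we order a graph of polynomial growth so that it fits into a band of this kind. For later use, each node may represent several elements, or none.

Let $X$ be a graph of growth $(M,\rho)$ with $M\ge3$ and $\rho\ge1$. Let $V$ be an $n$-element set and let $\varphi:V\to X$ have fibers of size at most $S$. For $u,v\in V$ we abbreviate $\dist(\varphi(u),\varphi(v))$ to $\dist(u,v)$. Put
\[
d:=\lceil2\rho\rceil+3,\qquad B_0:=SM(\log M)^{\rho+1},
\]
and write $n=Bb^d$ with $b=2^J$, $J\in\mathbb{Z}$ and $B_0\le B<2^dB_0$. We work on the torus $\mathbb{T}=(\mathbb{R}/b\mathbb{Z})^d$. A \emph{cube of side $s\le b$} is a translate of $[0,s)^d$.

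We first spread $V$ almost evenly over $\mathbb{T}$. As in \cite{KL,BY}, the local lemma is applied one scale at a time.

\begin{lemma}\label{lem:spread}
There are constants $K_0$ and $i_0$, depending only on $\rho$ and satisfying $K_02^{-i_0}\le\frac12$, with the following property. If $J>i_0$, there are maps $D_i:V\to[0,2^i)^d$, $i_0<i\le J$, such that
\begin{equation}\label{eq:Dlip}
\|D_i(u)-D_i(v)\|_\infty\lesssim i2^{-i}\dist(u,v),
\end{equation}
and such that the maps $F_i:=\sum_{l>i}D_l:V\to\mathbb{T}$, $i_0\le i\le J$, satisfy
\begin{equation}\label{eq:equi}
\Big|\frac{|F_i^{-1}(Q)|}{B2^{id}}-1\Big|\le K_02^{-i}\qquad\text{for every cube $Q$ of side }2^i .
\end{equation}
\end{lemma}
\begin{proof}
We use downward induction on $i$. The implied constants do not depend on $K_0$ or $i_0$, as long as $K_02^{-i_0}\le\frac12$ and $i_0\ge2$. For $i=J$ we have $Q=\mathbb{T}$, and \eqref{eq:equi} holds. Suppose that $F_i$ has been constructed for some $i>i_0$, and put
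\[
s=2^i,\qquad r=\lceil s^2\log M\rceil,\qquad\gamma=M(3r)^\rho,\qquad a=\log(\gamma rs^{d+2}),\qquad\lambda=a/r .
\]
Then $a\lesssim i\log M$ and $\lambda\lesssim i/s^2$. Apply Lemma~\ref{lem:field} with $Z=X$. For adjacent $x,x'$ we have
\[
e^{\mu(x)}\le e^\lambda e^{\mu(x')}+\gamma e^{-3a}\le(e^\lambda+\lambda)e^{\mu(x')}\le e^{2\lambda}e^{\mu(x')},
\]
because $\gamma e^{-3a}\le1/r\le\lambda$ and $\mu\ge0$. Hence $U:=\Phi(Y-\mu)$ is $3\lambda$-Lipschitz. Take independent copies $U_1,\dots,U_d$ and set
\[
D_i(v):=s\big(U_1(\varphi(v)),\dots,U_d(\varphi(v))\big).
\]
Then \eqref{eq:Dlip} holds for every outcome. The law of $D_i(v)$ is within $2ds^{-d-2}$ of the uniform law on $[0,s)^d$ in total variation.

Call $Q$ a \emph{test cube} if it has integer corners and side $s/2\pm1$. Only elements of
\[
V_Q:=\{v:F_i(v)\in Q-[0,s)^d\}
\]
can be mapped into $Q$ by $F_{i-1}=F_i+D_i$. The set $Q-[0,s)^d$ is covered by $2^d$ cubes of side $s$, so $|V_Q|\lesssim Bs^d$. For exactly uniform displacements, the mean of $|F_{i-1}^{-1}(Q)|$ would be
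\[
\int_Qs^{-d}\,\big|F_i^{-1}(y-[0,s)^d)\big|\,\mathrm{d}y .
\]
By \eqref{eq:equi}, this is $B\operatorname{vol}(Q)$ up to a relative error $K_0/s$. The true mean differs from it by $\mathcal{O}(Bs^{-2})$.

Call $Q$ \emph{bad} if $|F_{i-1}^{-1}(Q)|$ deviates from its mean by at least $Bs^{d-1}$. The vectors $D_i(u)$ and $D_i(v)$ overlap only if $\dist(u,v)\le6r$. For given $v$, this holds for at most $SM(6r)^\rho\lesssim Bs^{2\rho}/\log M$ elements $u$. By Lemma~\ref{lem:prob}(b), the cube $Q$ is bad with probability at most
\[
2\exp(-cs^{d-2-2\rho}\log M)\le2\exp(-cs\log M),\qquad c=c(\rho)>0 .
\]
By \eqref{eq:Dlip}, $F_i$ is $\mathcal{O}(1)$-Lipschitz. Thus the bad events of two test cubes overlap only if the cubes are within distance $\mathcal{O}(r)$. Each therefore overlaps with $\mathcal{O}((s\log M)^{2d})$ others. If $i_0$ is large, Lemma~\ref{lem:prob}(a) gives an outcome with no bad cube.

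Every cube of side $s/2$ contains a test cube and is contained in another. Its number of preimages is therefore $B(s/2)^d$ up to a relative error $(K_0+K_1)/s$, where $K_1$ depends only on $\rho$. Choosing $K_0=K_1$ gives \eqref{eq:equi} for $i-1$.
\end{proof}

A permutation leaves no position empty, so the remaining imbalance has to be removed exactly. We correct the density by a Lipschitz map and then pass to a matching, following the strategy used for separated nets in \cite{BK}; see also \cite{Dymond}. The correcting map is the heat flow transport, as in \cite{KM}.

Let $F:=F_{i_0}$ and $\xi:=2^{i_0}\xi'+\xi''$. Here $\xi'$ is uniform on $[0,1)^d$, and $\xi''$ is independent of $\xi'$ and has a fixed smooth density supported in $[0,1]^d$.

\begin{lemma}\label{lem:flat}
If $J>i_0$, there is an $\mathcal{O}(1)$-Lipschitz map $\Psi:\mathbb{T}\to\mathbb{T}$ such that $\Psi(F(v)+\xi)$ is uniform on $\mathbb{T}$ when $v$ is uniform on $V$ and independent of $\xi$.
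\end{lemma}
\begin{proof}
Let $g$ and $g^{(i)}$ be the densities of $F(v)+\xi$ and $F_i(v)+2^i\xi'$ with respect to the uniform law. By \eqref{eq:equi}, $|g^{(i)}-1|\le K_02^{-i}$ almost everywhere, and $g^{(J)}=1$. Since $g$ is the convolution of $g^{(i_0)}$ with the density of $\xi''$, it is smooth, takes values in $[\frac12,\frac32]$, and has first and second derivatives of size $\mathcal{O}(1)$.

Let $H_\tau$ be the heat kernel on $\mathbb{T}$ and put $g_\tau=H_\tau*g$. We claim that
\begin{equation}\label{eq:heat}
\|g_\tau-1\|_\infty\lesssim(1+\tau)^{-1/4}.
\end{equation}
We may assume $\tau\ge2^{4i_0}$. Let $i=\min\{J,\lfloor\frac14\log_2\tau\rfloor\}$, so that $\|g^{(i)}-1\|_\infty\lesssim\tau^{-1/4}$. The Gaussian kernel, and hence its periodization, satisfies
\[
|H_\tau(x+z)-H_\tau(x)|\lesssim\|z\|\,\tau^{-1/2}H_{2\tau}(x)\qquad\text{for }\|z\|\lesssim\sqrt\tau .
\]
The points $F(v)+\xi$ and $F_i(v)+2^i\xi'$ differ by $\mathcal{O}(2^i)$. Averaging over $v,\xi',\xi''$ gives
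\[
|g_\tau-H_\tau*g^{(i)}|\lesssim2^i\tau^{-1/2}\,H_{2\tau}*g^{(i)}\lesssim\tau^{-1/4},
\]
and \eqref{eq:heat} follows.

For $\tau\ge1$, differentiate the kernel in $g_\tau-1=H_{\tau/2}*(g_{\tau/2}-1)$. For $\tau\le1$, use the bounds on the derivatives of $g$. This yields
\[
\|\nabla g_\tau\|_\infty\lesssim(1+\tau)^{-3/4},\qquad\|\nabla^2g_\tau\|_\infty\lesssim(1+\tau)^{-5/4}.
\]
As $g_\tau\ge\frac12$, the vector field $w_\tau=-\nabla g_\tau/g_\tau$ has Lipschitz constant $\mathcal{O}((1+\tau)^{-5/4})$, which is integrable in $\tau$. By Gr\"onwall's inequality, its flow maps $\Psi_\tau$ are $\mathcal{O}(1)$-Lipschitz, uniformly in $\tau$. The heat equation reads $\partial_\tau g_\tau+\operatorname{div}(g_\tau w_\tau)=0$, so $\Psi_\tau$ carries the density $g$ to $g_\tau$. By the Arzel\`a--Ascoli theorem, $\Psi_\tau$ converges uniformly along some sequence $\tau\to\infty$. By \eqref{eq:heat}, the limit $\Psi$ carries $g$ to the uniform law.
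\end{proof}

\begin{proposition}\label{prop:tool}
In the setting of this section, there are an ordering $\pi$ of $V$ and integers $a_1,\dots,a_d$ such that, whenever $j\ge1$ and $\dist(u,v)\le j$,
\begin{equation}\label{eq:band}
\pi(u)-\pi(v)=z_0+z_1a_1+\dots+z_da_d
\end{equation}
with integers $|z_0|\lesssim jB_0$ and $|z_1|,\dots,|z_d|\lesssim j$. In particular, for real $\sigma\gtrsim B_0$, the difference $\lfloor\pi(u)/\sigma\rfloor-\lfloor\pi(v)/\sigma\rfloor$ takes $\mathcal{O}(j^{d+1})$ values on these pairs.
\end{proposition}
\begin{proof}
If $J\le i_0$, then $n\lesssim B_0$ and any ordering works. Otherwise identify $\mathbb{T}$ with $[0,b)^d$ and put
\[
\Theta(y):=n\Big(\sum_{l=1}^{d-1}\lfloor y_l\rfloor b^{-l}+y_db^{-d}\Big).
\]
This map carries the uniform law on $\mathbb{T}$ to the uniform law on $[0,n)$. By Lemma~\ref{lem:flat}, the matrix with entries
\[
\mathbb{P}\big(\lfloor\Theta(\Psi(F(v)+\xi))\rfloor=i\big),\qquad v\in V,\quad0\le i<n,
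\]
is doubly stochastic. By Birkhoff's theorem, its support contains a permutation. Hence there are an ordering $\pi$ and points $y(v)$, within distance $\mathcal{O}(1)$ of $\Psi(F(v))$, such that $\pi(v)=\lfloor\Theta(y(v))\rfloor$.

If $\dist(u,v)\le j$, then $y(u)$ and $y(v)$ are within distance $\mathcal{O}(j)$ on $\mathbb{T}$. For $l<d$ we thus have $\lfloor y_l(u)\rfloor-\lfloor y_l(v)\rfloor=e_lb+e_l'$, with $e_l\in\{0,\pm1\}$ and an integer $e'_l=\mathcal{O}(j)$. Likewise $y_d(u)-y_d(v)=e_db+\mathcal{O}(j)$. With $e_0'=0$, this gives
\[
\pi(u)-\pi(v)=\sum_{l=1}^d(e_l+e'_{l-1})\,nb^{1-l}+\mathcal{O}(jB).
\]
So \eqref{eq:band} holds with $a_l=\lfloor nb^{1-l}\rfloor$. The differences are covered by $\mathcal{O}(j^d)$ intervals of length $\mathcal{O}(jB_0)$, which proves the last assertion.
\end{proof}

Taking $\varphi$ to be the identity gives an ordering with $\mathcal{O}(M(\log M)^{\rho+1})$ nonzero diagonals. This is the starting point of the next section.

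\section{An ordering with few nonzero diagonals}\label{sec:upper}
Let $G$ be a graph of growth $(M,\rho)$ on an $n$-element set $V$, where $\rho\ge1$. Up to Theorem~\ref{thm:upper}, we assume that $M$ is sufficiently large in terms of $\rho$. Put
\[
L=\log M,\quad\Lambda=e^{\sqrt L},\quad\lambda=\frac{\log L}{10},\quad R=\Big\lceil\frac L\lambda\Big\rceil+1,\quad t=\lceil L^{2/5}\rceil,\quad S=MR^\rho .
\]
Then $\sqrt L\le R\le L/25$, and $\Lambda$ exceeds any fixed power of $L$. Since $S\asymp Mh(M)^\rho$, our aim is an ordering with $|\cN_1(\pi)|\lesssim S$.

Apply Proposition~\ref{prop:tool} to the identity map of $G$, and cut the resulting ordering into consecutive \emph{blocks} of length $\lceil ML^{\rho+1}\rceil$. Let $\beta(v)$ be the index of the block containing $v$. Each block has at most $2ML^{\rho+1}$ nodes. The set
\[
\mathcal{E}:=\{\beta(u)-\beta(v):\dist(u,v)\le1\}
\]
is symmetric, contains $0$, and has at most $m_0=m_0(\rho)$ elements. Sums of $j$ elements of $\mathcal{E}$ take at most $(j+1)^{m_0}$ values.

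Call a node $v$ \emph{light} if $|\cB(v,2R)|\le M/\Lambda$, and \emph{heavy} otherwise. Adapting a random construction to local volumes is a familiar device in metric embedding theory \cite{KLMN}.

\subsection{Light nodes}
We cover the edges at most light nodes by a few partitions into small sets. The partitions are those of \cite{MPX}, with a large rate $\lambda$.

\begin{lemma}\label{lem:light}
There are partitions $\cP_1,\dots,\cP_t$ of $V$ into parts of size at most $M/\Lambda$, and a set of light nodes, called \emph{free}, such that:
\begin{enumerate}
\item[(a)] each free node lies, together with all its neighbors, in one part of some $\cP_i$;
\item[(b)] each block contains at most $M$ light nodes that are not free.
\end{enumerate}
\end{lemma}
\begin{proof}
Attach independent Gumbel variables to all nodes. The \emph{score} of $u$ at $v$ is $\zeta_u-\lambda\dist(u,v)$. Assign each $v$ to the node of $\cB(v,R-1)$ with the highest score at $v$, and group together the nodes assigned to the same node. A group containing a light node $v$ lies in $\cB(v,2R)$, so it has at most $M/\Lambda$ elements. Split all other groups into singletons. Repeating this independently $t$ times gives $\cP_1,\dots,\cP_t$.

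A light node $v$ is \emph{protected} in a given round if the score at $v$ of some $u\in\cB(v,R-2)$ exceeds that of every other node of $\cB(v,R)$ by more than $2\lambda$. Moving to a neighbor changes each score by at most $\lambda$. Hence $v$ and all its neighbors are then assigned to $u$. Call $v$ free if it is protected in some round. This gives (a).

Put $w_u=e^{-\lambda\dist(u,v)}$ and $W=\sum_{u\in\cB(v,R)}w_u\ge1$. The nodes outside $\cB(v,R-2)$ contribute at most $(M/\Lambda)e^{-\lambda(R-1)}\le1/\Lambda$ to $W$. By \eqref{eq:gumbel}, $v$ is protected with probability
\[
\sum_{u\in\cB(v,R-2)}\frac{e^{-2\lambda}w_u}{e^{-2\lambda}w_u+W-w_u}\ge e^{-2\lambda}\Big(1-\frac1\Lambda\Big)\ge\frac12L^{-1/5}.
\]
So a light node fails to be free with probability at most $\exp(-L^{1/5}/2)$. The expected number of failures in a block is at most $M/2$.

The failure of $v$ depends only on variables in $\cB(v,R)$. As $v$ is light, it overlaps with at most $M/\Lambda$ failure events. By Lemma~\ref{lem:prob}(b), a block has more than $M$ failures with probability at most
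\[
2\exp\big(-\Lambda/(4L^{\rho+1})\big)\le M^{-4}.
\]
This event overlaps with the corresponding events of at most $M^3$ blocks. Lemma~\ref{lem:prob}(a) gives (b).
\end{proof}

\subsection{Heavy nodes}
A ball can contain only few well separated heavy nodes, since each of them accounts for a large volume. This lets us split the blocks further without stretching the edges between nodes that are not free.

\begin{lemma}\label{lem:heavy}
Let $m=\lceil3\rho\rceil+6$. There is a map $F:V\to\{-8R,\dots,4R\}^m$ such that $\|F(u)-F(v)\|_\infty\le1$ for every edge $uv$ with no free endpoint, and such that the fibers of $v\mapsto(\beta(v),F(v))$ have size $\mathcal{O}(S)$.
\end{lemma}
\begin{proof}
Let $Z$ be a maximal set of heavy nodes with pairwise distances greater than $r:=4R$. Every heavy node is within distance $r$ of $Z$. The balls $\cB(u,2R)$, $u\in Z$, are disjoint and have more than $M/\Lambda$ nodes each. Therefore
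\[
|Z\cap\cB(v,3r)|\le\frac{|\cB(v,14R)|}{M/\Lambda}\le\gamma:=\Lambda(14R)^\rho .
\]
Apply Lemma~\ref{lem:field} with $a=2\sqrt L$, and let the coordinates of $F$ be $m$ independent copies of $\lfloor(r/a)Y\rfloor$. They change by at most $1$ along any edge. At a heavy node, a coordinate takes any given value with probability at most
\[
a/r+2\gamma e^{-a}\le L^{-1/3}.
\]
Thus $\mathbb{P}(F(v)=z)\le L^{-\rho-2}$ for every heavy $v$ and every $z$.

Put $\nu=m+m_0+1$ and $S'=M(24R)^\rho$. Fix a block and a value $z$. Count the ordered $\nu$-tuples of heavy nodes of this block that have pairwise distances greater than $24R$ and are all mapped to $z$. The values of $F$ at nodes so far apart are independent, so the expected count is at most
\[
(2ML^{\rho+1}\cdot L^{-\rho-2})^\nu=(2M/L)^\nu .
\]
If at least $\nu S'$ heavy nodes of the block are mapped to $z$, then choosing the entries one by one produces at least $(S')^\nu\ge M^\nu$ such tuples. By Markov's inequality, this has probability at most $(2/L)^\nu$.

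There are at most $L^m$ values $z$. Hence the event that some value receives at least $\nu S'$ heavy nodes of the block has probability at most $2^\nu L^{-m_0-1}$. The events of two blocks overlap only if the blocks contain nodes within distance $24R$. Each thus overlaps with at most $(24R+1)^{m_0}\le L^{m_0}$ of them. By Lemma~\ref{lem:prob}(a), we can avoid them all.

Finally, redefine $F$ on the free nodes, distributing those of each block as evenly as possible over the $(12R+1)^m\ge2L^{\rho+1}$ values. Each fiber now has at most $\nu S'$ heavy nodes and at most $M+1$ free nodes. By Lemma~\ref{lem:light}(b), it has at most $M$ other nodes.
\end{proof}

The fibers in Lemma~\ref{lem:heavy} can have very different sizes. A second application of Proposition~\ref{prop:tool} replaces them by sets of almost equal size.

\begin{lemma}\label{lem:cells}
Let $n\ge S$ and $\sigma:=n/\lceil n/S\rceil\in[S/2,S]$. There are a constant $m_1=m_1(\rho)$ and an ordering $\pi_1$ of $V$ such that, with $c(v):=\lfloor\pi_1(v)/\sigma\rfloor$, the difference $c(u)-c(v)$ takes
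\begin{enumerate}
\item[(a)] $\mathcal{O}(1)$ values on the edges $uv$ with no free endpoint;
\item[(b)] $\mathcal{O}(L^{m_1})$ values on all edges.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $X$ be the graph of all pairs $(i,z)$, where $i$ is a block index and $z\in\{-8R,\dots,4R\}^m$. Distinct pairs $(i,z)$ and $(i',z')$ are adjacent if $i-i'\in\mathcal{E}$ and $\|z-z'\|_\infty\le1$. This graph has growth $(3^{\rho'},\rho')$, where $\rho'=m_0+m$ depends only on $\rho$.

Apply Proposition~\ref{prop:tool} to $\varphi=(\beta,F):V\to X$. By Lemma~\ref{lem:heavy}, we now have $B_0\lesssim S\lesssim\sigma$. The images of the endpoints of an edge are within distance $1$ in case (a), and within distance $12R\le L$ in case (b). The claim follows with $m_1=2\rho'+4$.
\end{proof}

\subsection{Sorting by random keys}
We call the fibers of $c$ \emph{cells}. The edges in Lemma~\ref{lem:cells}(a) occupy $\mathcal{O}(S)$ diagonals however the cells are ordered internally. We use this freedom for the remaining edges. Giving each partition a coordinate of its own resembles the product constructions of universal graphs in \cite{AC}, which are also used in \cite{ABZZ}.

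\begin{theorem}\label{thm:upper}
For every $\rho\ge1$ there is a constant $K_\rho$ with the following property. If $G(A)$ has growth $(M,\rho)$ with $M\ge16$, then there is an ordering $\pi$ such that
\[
|\ND(A_\pi)|\le|\cN_1(\pi)|\le K_\rho\,M\Big(\frac{\log M}{\log\log M}\Big)^\rho .
\]
\end{theorem}
\begin{proof}
Increasing $M$ preserves the hypothesis, so we may assume that $M$ is large. We may also assume $n\ge S$, since otherwise any ordering works. Take the partitions of Lemma~\ref{lem:light} and the cells of Lemma~\ref{lem:cells}. Each cell $C$ satisfies $\big||C|-\sigma\big|\le1$, and in particular $|C|\ge M$.

Let $q=\lceil L^{m_1+1}\rceil$. Then $q^t=\exp(\mathcal{O}(L^{2/5}\log L))\le\Lambda^{1/4}$. For every $i$, give each part of $\cP_i$ an independent uniform digit from $\{0,\dots,q-1\}$. Let $x_i(v)$ be the digit of the part of $\cP_i$ containing $v$, and put
\[
\key(v):=\sum_{i=1}^tx_i(v)q^{-i}.
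\]
Each key is uniform on the multiples of $q^{-t}$ in $[0,1)$ and overlaps with at most $tM/\Lambda$ keys. We want
\begin{equation}\label{eq:keys}
\Big|\,|\{v\in C:\key(v)<x\}|-x|C|\,\Big|\le q^{-t}|C|
\end{equation}
for every cell $C$ and every multiple $x\in[0,1]$ of $q^{-t}$. By Lemma~\ref{lem:prob}(b), one such inequality fails with probability at most
\[
2\exp\Big(-\frac{2q^{-2t}|C|\Lambda}{tM}\Big)\le2\exp\big(-2\sqrt\Lambda/t\big)\le M^{-4}.
\]
Each failure overlaps with at most $|C|\cdot tM\cdot(q^t+1)\le M^3$ failures. By Lemma~\ref{lem:prob}(a), we can fix digits for which \eqref{eq:keys} always holds.

Let $\pi$ be obtained from $\pi_1$ by sorting each cell by increasing key, with ties broken arbitrarily. By \eqref{eq:keys}, the rank of $v$ within its cell $C$, counted from $0$, differs from $|C|\key(v)$ by at most $2q^{-t}|C|$. The cell starts at position $\lceil\sigma c(v)\rceil$, and $\sigma q^{-t}\ge1$. Hence
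\begin{equation}\label{eq:pos}
\pi(v)=\sigma\big(c(v)+\key(v)\big)+\mathcal{O}(\sigma q^{-t}).
\end{equation}

By Lemma~\ref{lem:cells}(a), the edges with no free endpoint produce $\mathcal{O}(\sigma)$ differences $\pi(u)-\pi(v)$. If $uv$ has a free endpoint, then $x_i(u)=x_i(v)$ for some $i$, by Lemma~\ref{lem:light}(a). Fix this $i$. The digits before the $i$th contribute to $\key(u)-\key(v)$ a multiple of $q^{1-i}$ in $(-1,1)$. The digits after it contribute a multiple of $q^{-t}$ in $(-q^{-i},q^{-i})$. So $\key(u)-\key(v)$ has at most
\[
2q^{i-1}\cdot2q^{t-i}=4q^{t-1}
\]
possible values. By \eqref{eq:pos} and Lemma~\ref{lem:cells}(b), the number of differences produced by all edges with a free endpoint is
\[
\lesssim L^{m_1}\cdot t\,q^{t-1}\cdot\sigma q^{-t}=\frac{tL^{m_1}}{q}\,\sigma\le\sigma .
\]
Altogether $|\cN_1(\pi)|\lesssim\sigma\le S\lesssim Mh(M)^\rho$.
\end{proof}

Together with Lemma~\ref{lem:nec}, this describes which matrices can be brought into the setting of \cite{HMS}. The corresponding statement with zero rows and columns inserted follows from \cite{KL}.

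\begin{corollary}
The matrices of a family can be reordered to have a uniformly bounded number of nonzero diagonals if and only if there are $M$ and $\rho$ such that all their graphs have growth $(M,\rho)$.
\end{corollary}

\section{Lower bounds and comparison with banded orderings}\label{sec:lower}
Random graphs of logarithmic degree have no good ordering, by a counting argument of the kind used in \cite{ABZZ}. We prove a version for large induced subgraphs, as required in Section~\ref{sec:poly}.

\begin{lemma}\label{lem:random}
For all large $N$ there is a graph $\Gamma_N$ with $N$ nodes and maximum degree at most $\Delta:=2000\log N$ that has the following property. For every set $W$ of at least $N/10$ nodes and every injection $y:W\to\{1,\dots,N\}$, the edges $xx'$ inside $W$ produce more than $|W|/4$ values $|y(x)-y(x')|$.
\end{lemma}
\begin{proof}
Include each edge independently with probability $1000(\log N)/N$. By Chernoff's bound, the degree condition holds with probability tending to $1$.

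Fix $W$, $y$ and a set $E\subseteq\{1,\dots,N\}$ with $|E|\le|W|/4$. At most $|W|^2/4$ pairs in $W$ have their absolute difference in $E$. Hence at least $|W|^2/5\ge N^2/500$ pairs do not. The probability that none of the latter is an edge is at most $N^{-2N}$. There are at most $(N+1)^N2^N$ choices of $(W,y,E)$, so the union bound tends to $0$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\rho\ge1$. For every sufficiently large $M$ there is a symmetric matrix $A$ such that $G(A)$ has growth $(M,\rho)$ and every ordering $\pi$ satisfies
\[
|\ND(A_\pi)|\ge2^{-\rho-2}M\Big(\frac{\log M}{\log\log M}\Big)^\rho .
\]
\end{theorem}
\begin{proof}
Let $A$ be the adjacency matrix of $\Gamma_N$, where $N=\lfloor M(h(M)/2)^\rho\rfloor$. For large $M$ we have $\log(\Delta+1)\le2\log\log M$. A ball of radius $r\le h(M)/2$ thus has at most $(\Delta+1)^r\le M$ nodes. A ball of larger radius has at most $N\le Mr^\rho$ nodes. By Lemma~\ref{lem:random}, every ordering has more than $N/4$ nonzero superdiagonals, and equally many subdiagonals.
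\end{proof}

Expanders are a standard obstruction to grid embeddings; see \cite{KL}. They show that no improvement of Section~\ref{sec:band} could give Theorem~\ref{thm:upper} by itself.

\begin{proposition}\label{prop:band}
Let $\rho\ge1$. For every sufficiently large $M$ there is a graph of growth $(M,\rho)$ such that, for every ordering $\pi$, every $m$-level band containing $\cN_1(\pi)$ has at least $c\,M(\log M)^\rho$ elements. Here $c>0$ depends only on $m$ and $\rho$.
\end{proposition}
\begin{proof}
There is $\varepsilon>0$ such that, for all large even $N$, some $3$-regular graph on $N$ nodes has the following property: every set $W$ of at most $N/2$ nodes has at least $\varepsilon|W|$ neighbors outside $W$ \cite{Bol}. Let $N$ be the largest even integer not exceeding $M(\frac12\log M)^\rho$. A ball of radius $r\le\frac12\log M$ has at most $4^r\le M$ nodes, so the graph has growth $(M,\rho)$.

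Let $P\supseteq\cN_1(\pi)$ be an $m$-level band, and let $P_j$ be the set of sums of $j$ elements of $P$. The sets $P_j$ increase with $j$, and $P_j$ is covered by $j^m$ translates of $P$. For $x\in\mathbb{Z}$, the set $\pi^{-1}(x+P_j)$ and its neighbors lie in $\pi^{-1}(x+P_{j+1})$. If $|P_j|\le N/2$, we apply the expansion property and sum over $x$ to obtain
\[
N|P_{j+1}|\ge(1+\varepsilon)N|P_j| .
\]
Choose $j$, depending only on $m$, with $(1+\varepsilon)^{j-1}>j^m$. Then $|P_j|\le N/2$ would contradict $|P_j|\le j^m|P|$. Hence $|P|>N/(2j^m)$.
\end{proof}

\section{Polynomials and functions of sparse matrices}\label{sec:poly}
We now fix the growth $(M,\rho)$ and let the degree $k$ be large. A row of $p(A)$, $p\in\Pi_k$, has at most $Mk^\rho$ nonzeros. The next result says that, after reordering, the number of nonzero diagonals exceeds this bound by a factor of order at most $h(k)^\rho$.

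\begin{theorem}\label{thm:poly}
Let $G(A)$ have growth $(M,\rho)$ with $M,\rho\ge1$, and let $k\ge16$. There is an ordering $\pi$, depending only on $G(A)$ and $k$, such that
\[
|\ND(p(A_\pi))|\le|\cN_k(\pi)|\le K\Big(\frac{k\log k}{\log\log k}\Big)^\rho\qquad\text{for all }p\in\Pi_k,
\]
where $K$ depends only on $M$ and $\rho$. If $f$ is analytic in a neighborhood of the numerical range $\mathcal{W}(A)$, there is a matrix $\widetilde F$ with $\ND(\widetilde F)\subseteq\cN_k(\pi)$ and
\[
\|f(A_\pi)-\widetilde F\|_2\le(1+\sqrt2)\min_{p\in\Pi_k}\max_{z\in\mathcal{W}(A)}|f(z)-p(z)| .
\]
\end{theorem}
\begin{proof}
Join all pairs of distinct nodes at distance at most $k$ in $G(A)$. The resulting graph has growth $(Mk^\rho,\rho)$. Apply Theorem~\ref{thm:upper} to it and use \eqref{eq:ND}. For the second assertion, take $\widetilde F=p(A_\pi)$ with a minimizing $p$. Then use $\mathcal{W}(A_\pi)=\mathcal{W}(A)$ and the bound $\|g(A)\|_2\le(1+\sqrt2)\max_{\mathcal{W}(A)}|g|$ of \cite{CP}, with $g=f-p$.
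\end{proof}

Theorem~\ref{thm:lower} does not show that this is optimal, because its examples need not be $k$th powers of graphs of fixed growth. We obtain such examples by replacing the nodes of $\Gamma_N$ by trees and its edges by long paths. An ordering can scatter each tree arbitrarily, so we sample it along a random arithmetic progression.

\begin{theorem}\label{thm:polylower}
For every $\rho>1$ there are constants $M$ and $c>0$ with the following property. For every sufficiently large $k$ there is an adjacency matrix $A$ such that $G(A)$ has growth $(M,\rho)$ and every ordering $\pi$ satisfies
\[
\big|\ND\big((I+A_\pi)^k\big)\big|\ge c\Big(\frac{k\log k}{\log\log k}\Big)^\rho .
\]
\end{theorem}
\begin{proof}
\emph{Construction.} Let $\varepsilon=\min\{\frac12,\frac{\rho-1}2\}$ and
\[
\ell=\lfloor k/5\rfloor,\quad N=\lfloor\ell^\varepsilon\rfloor,\quad\Delta=2000\log N,\quad\eta=\frac{\log N}{4\log(\Delta+1)},\quad D=\lfloor\ell\eta N^{-1/\rho}\rfloor .
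\]
For large $k$ we have $\eta\asymp h(k)$ and $\sqrt\ell\le D\le\ell$.

Let $T$ be the rooted tree of depth $D$ with $w_i=2^{\lfloor(\rho-1)\log_2(i+1)\rfloor}$ nodes at depth $i$, in which each node at depth $i<D$ has $w_{i+1}/w_i$ children. Since $w_i\asymp(i+1)^{\rho-1}$, its size $B$ satisfies
\[
B\asymp D^\rho\asymp(\ell\eta)^\rho/N .
\]
In particular $B\ge\Delta\ell$ for large $k$. A ball of integer radius $r\ge1$ in $T$ has $\mathcal{O}(r^\rho)$ nodes. Indeed, if its center has depth $i\le2r$, it lies within depth $3r$. Otherwise it lies below a single node of depth $i-r$, and has at most $w_{i+r}/w_{i-r}\lesssim1$ nodes on each level.

Take a copy $T_x$ of $T$ for each node $x$ of $\Gamma_N$. For each edge $xx'$, join $T_x$ to $T_{x'}$ by a path of length $\ell$. Attach the paths ending in $T_x$ along one path from the root to a leaf, at mutual distances at least $\lfloor D/\Delta\rfloor$. Let $A$ be the adjacency matrix of the resulting graph. The union $T_x^+$ of $T_x$ and its attached paths has at most $2B$ nodes, so the size $n$ of $A$ satisfies $NB\le n\le2NB$.

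\emph{Growth.} A ball of radius $r<\ell/2$ meets at most one tree. If it meets none, it has at most $2r+1$ nodes. Otherwise it lies in a ball of radius $2r<\ell$ centered in a tree. That ball has $\mathcal{O}(r^\rho)$ tree nodes and at most $2r$ further nodes on each attached path that it reaches. If it reaches two paths, then $4r\ge\lfloor D/\Delta\rfloor$, which implies $\Delta\le r^{\rho-1}$ for large $k$. In all cases its size is $\mathcal{O}(r^\rho)$.

A ball of radius $r\ge\ell/2$ centered in $T_x^+$ is covered by the sets $T_{x'}^+$ with $x'$ within distance $r/\ell+1$ of $x$ in $\Gamma_N$. If $r\le\ell\eta$, there are at most $(\Delta+1)^{2\eta}=\sqrt N$ such $x'$, and the size of the ball is at most
\[
2B\sqrt N\lesssim(\ell\eta)^\rho/\sqrt N\lesssim\ell^\rho\lesssim r^\rho .
\]
If $r>\ell\eta$, its size is at most $n\lesssim(\ell\eta)^\rho\le r^\rho$. So the graph has growth $(M,\rho)$ with $M$ depending only on $\rho$.

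\emph{Diagonals.} Fix an ordering $\pi$ and a prime $P$ with $n<P\le2n$. Choose $a,b\in\mathbb{Z}/P\mathbb{Z}$ independently and uniformly. The residues $b+ia$, $i=1,\dots,N$, are uniform and pairwise independent. Let $W$ be the set of nodes $x$ of $\Gamma_N$ for which one of these residues lies in $\pi(T_x)$, and let $y(x)$ be the least such $i$. The trees are disjoint, so $y$ is injective. With $\theta=NB/P\in[\frac14,1]$, inclusion and exclusion gives
\[
\mathbb{P}(x\in W)\ge\theta-\theta^2/2\ge\tfrac15 .
\]

Let $Z$ be the number of $i\in\{1,\dots,N-1\}$ for which $ia$ is congruent modulo $P$ to an element of $\cN_k(\pi)$. Then $\mathbb{E}Z\le N|\cN_k(\pi)|/P$. If $xx'$ is an edge of $\Gamma_N$, every node of $T_x$ is within distance $\ell+4D\le k$ of every node of $T_{x'}$. For an edge inside $W$, the number $|y(x)-y(x')|$ is therefore counted by $Z$.

By Lemma~\ref{lem:random}, either $|W|<N/10$ or $Z>|W|/4$. In both cases $|W|-4Z<N/10$. Taking expectations, we obtain
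\[
\frac N5-\frac{4N|\cN_k(\pi)|}{P}<\frac N{10}.
\]
Thus $|\cN_k(\pi)|>n/40\gtrsim(\ell\eta)^\rho\asymp(kh(k))^\rho$. The equality case of \eqref{eq:ND} completes the proof.
\end{proof}

\begin{remark}
In \cite{HMS}, the diagonals of $p(A)$ are predicted by forming sums of at most $k$ elements of $\ND(A)$. Theorem~\ref{thm:polylower} bounds the actual pattern from below, so it also applies to this prediction, in every ordering. Theorem~\ref{thm:poly} bounds only $\cN_k(\pi)$. It makes no claim about the size of the sumsets of $\ND(A_\pi)$.
\end{remark}

\section{Concluding remarks}\label{sec:end}
For each fixed $\rho\ge1$, we determined up to a constant factor how many nonzero diagonals a matrix of growth $(M,\rho)$ can require in its best ordering. For $\rho>1$ and a sufficiently large fixed $M$, we did the same for polynomials of a given degree. In the worst case, scattered diagonals save a factor of order at least $(\log\log M)^\rho$ over bands with any fixed number of levels.

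These are existence results. The constants in the proofs are large, and we have neither analyzed the cost of computing the orderings nor tested them numerically. Finding a practical reordering algorithm with a comparable guarantee remains open. We also do not know whether a single ordering can attain the bound of Theorem~\ref{thm:poly} for all $k$ at once, or whether that bound is optimal for $\rho=1$.

\begin{thebibliography}{99}\small
\bibitem{ABZZ} N.~Alon, I.~Benjamini, G.~Zakharov, and M.~Zhukovskii, \emph{Sums along the edges of bounded degree graphs}, arXiv:2507.01138, 2025.
\bibitem{AC} N.~Alon and M.~Capalbo, \emph{Sparse universal graphs for bounded-degree graphs}, Random Structures Algorithms, 31 (2007), pp.~123--133.
\bibitem{AS} N.~Alon and J.~H.~Spencer, \emph{The Probabilistic Method}, 4th ed., Wiley, 2016.
\bibitem{BR} M.~Benzi and N.~Razouk, \emph{Decay bounds and $\mathcal{O}(n)$ algorithms for approximating functions of sparse matrices}, Electron. Trans. Numer. Anal., 28 (2007), pp.~16--39.
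\bibitem{BY} A.~Bernshteyn and J.~Yu, \emph{Large-scale geometry of Borel graphs of polynomial growth}, arXiv:2302.04727, 2023.
\bibitem{Bol} B.~Bollob\'as, \emph{The isoperimetric number of random regular graphs}, European J. Combin., 9 (1988), pp.~241--244.
\bibitem{BK} D.~Burago and B.~Kleiner, \emph{Rectifying separated nets}, Geom. Funct. Anal., 12 (2002), pp.~80--92.
\bibitem{CS} F.~R.~K.~Chung and P.~D.~Seymour, \emph{Graphs with small bandwidth and cutwidth}, Discrete Math., 75 (1989), pp.~113--119.
\bibitem{CP} M.~Crouzeix and C.~Palencia, \emph{The numerical range is a $(1+\sqrt2)$-spectral set}, SIAM J. Matrix Anal. Appl., 38 (2017), pp.~649--655.
\bibitem{Dymond} M.~Dymond, \emph{Lipschitz constant $\log n$ almost surely suffices for mapping $n$ grid points onto a cube}, arXiv:2010.15073, 2020.
\bibitem{Feige} U.~Feige, \emph{Approximating the bandwidth via volume respecting embeddings}, J. Comput. System Sci., 60 (2000), pp.~510--539.
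\bibitem{HMS} M.~Hamadi, N.~Mahdavi-Amiri, and M.~Schweitzer, \emph{Exploiting the nonzero diagonal pattern in matrix function computations}, arXiv:2408.04128, 2024.
\bibitem{HHKRW} J.~Harrington, E.~Henninger-Voss, K.~Karhadkar, E.~Robinson, and T.~W.~H.~Wong, \emph{Sum index and difference index of graphs}, Discrete Appl. Math., 325 (2023), pp.~262--283.
\bibitem{Higham} N.~J.~Higham, \emph{Functions of Matrices: Theory and Computation}, SIAM, Philadelphia, 2008.
\bibitem{Janson} S.~Janson, \emph{Large deviations for sums of partly dependent random variables}, Random Structures Algorithms, 24 (2004), pp.~234--248.
\bibitem{KM} Y.-H.~Kim and E.~Milman, \emph{A generalization of Caffarelli's contraction theorem via (reverse) heat flow}, Math. Ann., 354 (2012), pp.~827--862.
\bibitem{KL} R.~Krauthgamer and J.~R.~Lee, \emph{The intrinsic dimensionality of graphs}, Combinatorica, 27 (2007), pp.~551--585.
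\bibitem{KLMN} R.~Krauthgamer, J.~R.~Lee, M.~Mendel, and A.~Naor, \emph{Measured descent: a new embedding method for finite metrics}, Geom. Funct. Anal., 15 (2005), pp.~839--858.
\bibitem{MPX} G.~L.~Miller, R.~Peng, and S.~C.~Xu, \emph{Parallel graph decompositions using random shifts}, in Proc. 25th ACM Symposium on Parallelism in Algorithms and Architectures, 2013, pp.~196--203.
\bibitem{MEKS} K.~Mutluergil, D.~Elbek, K.~Kaya, and E.~Sava\c{s}, \emph{Diagonal packing for efficient homomorphic sparse matrix-vector multiplication}, arXiv:2604.04683, 2026.
\end{thebibliography}
\end{document}
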